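\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{A Short Proof of Consistency in the Probit Network Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the probit network model of Yan (2018), edges are obtained by thresholding correlated normal variables. We give a short, self-contained proof that the moment estimator of the node parameters is uniformly consistent. We minimize a convex function over a cube and read off both the existence of the estimator and its error from one first-order inequality. No Newton iteration, matrix inversion or theory of associated variables is needed, and positive and negative correlations are treated together. For $n$ parameters bounded by $Q_n$, Yan's rate $n^{-1/2}e^{3Q_n^2}$ is recovered whenever $\log n=O(e^{4Q_n^2})$. For all other admissible sequences $Q_n$ we show that this rate is false, and the same proof gives the correct one.
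\end{abstract}

\section{Introduction}

Degrees in a network can differ greatly from node to node, and a common way to describe this is to give every node its own parameter. The approach goes back to \cite{HL}. Since the dimension then grows with the network, consistency needs a separate argument. For independent edges, \cite{CDS} prove uniform consistency in the $\beta$-model through a fixed point iteration. \cite{HW} treat weighted graphs, using a sharp bound on inverses of diagonally dominant matrices [\cite{HLW}]. \cite{YQW} and \cite{WZY} handle general moment estimators by Newton's method, and \cite{NB} use a leave-one-out analysis for hypergraphs.

\cite{Yan} introduces dependence through a latent normal vector and gives a consistency theorem for the moment estimator under two alternative sign conditions on the correlations. The probabilistic half of that proof rests on the characterizations of positively and negatively associated normal vectors [\cite{Pitt,JP}] and on a different exponential inequality for each case [\cite{Roussas,IR}]. The analytic half combines an approximation to the inverse Jacobian [\cite{YZQ}], a Lipschitz estimate for the Jacobian, and the Newton--Kantorovich theorem [\cite{GT}]. Later work on probit networks with dependent edges [e.g., \cite{MF,SZWW}] concerns other models and estimators, and we know of no other proof of this theorem.

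We give a proof that uses none of these tools. Either sign condition bounds the largest eigenvalue of the latent covariance matrix at each node, and this alone makes the degrees concentrate. We then minimize a convex potential of the moment equations over a cube centered at the true parameter. Summed over the nodes, the first-order condition bounds the $\ell_2$-error. At the node with the largest error, the same condition turns the $\ell_2$-bound into an $\ell_\infty$-bound. The minimizer is therefore interior, so it solves the equations.

Several ingredients come from earlier work. The concentration step uses the Gaussian H\"older inequality of \cite{CDP}, a form of the Brascamp--Lieb inequality, and we include the few lines that prove the case we need. For concentration through other H\"older-type inequalities, see \cite{PRW}. Bounding the $\ell_2$-error by strong convexity is standard; it is done for $\beta$-models by \cite{NB} and, with a box constraint, by \cite{VW}. Arguments at an extreme coordinate appear in \cite{CDS} and \cite{HW}. Our contribution is the reduction of both sign conditions to one eigenvalue bound, and the direct passage from the first-order condition on a cube to existence and the uniform rate.

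Section \ref{sec:model} recalls the model and the estimator. Section \ref{sec:asym} states the theorem and explains a correction that the original rate requires. Section \ref{sec:ext} notes a wider class of covariance matrices covered by the proof, and Section \ref{sec:disc} concludes. The proofs are in the Appendix.

\section{Model and estimation}\label{sec:model}

Consider an undirected graph without loops on $n\ge 3$ nodes, with edge indicators $a_{ij}=a_{ji}$ and degrees $d_i=\sum_{j\ne i}a_{ij}$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

\subsection{Model}

Let $(u_{ij})_{i<j}$ be a centered normal vector with unit variances and covariance matrix $\Sigma$. Put $u_{ji}=u_{ij}$ and $\sigma_{(ij)(kl)}=\mathrm{Cov}(u_{ij},u_{kl})$. The probit network model with true parameter $\alpha^*\in\R^n$ is
\[
a_{ij}=1(u_{ij}\le\theta_{ij}),\qquad \theta_{ij}=\alpha_i^*+\alpha_j^*.
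\]
Thus $\E a_{ij}=\Phi(\theta_{ij})$ for every $\Sigma$. Both $\alpha^*$ and $\Sigma$ may change with $n$.

\subsection{Estimation}

The moment estimator $\widehat\alpha$ solves
\begin{equation}\label{eq:moment}
\sum_{j\ne i}\Phi(\alpha_i+\alpha_j)=d_i,\qquad i=1,\ldots,n.
\end{equation}
If there is no solution, we set $\widehat\alpha=0$. Let $\Psi$ be an antiderivative of $\Phi$. Then \eqref{eq:moment} says that $\nabla L(\alpha)=0$, where
\[
L(\alpha)=\sum_{i<j}\Psi(\alpha_i+\alpha_j)-\sum_i d_i\alpha_i .
\]
Since $\Psi''=\phi>0$ and
\begin{equation}\label{eq:square}
\sum_{i<j}(x_i+x_j)^2=(n-2)\sum_i x_i^2+\Big(\sum_i x_i\Big)^2\qquad(x\in\R^n),
\end{equation}
the Hessian of $L$ is positive definite. Hence \eqref{eq:moment} has at most one solution.

\section{Asymptotic properties}\label{sec:asym}

Let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the Euclidean and maximum norms. Theorem 1 of \cite{Yan} assumes
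\begin{equation}\label{eq:Q}
\|\alpha^*\|_\infty\le Q_n,\qquad e^{3Q_n^2}=o(n^{1/2}).
\end{equation}
(The norm of $\alpha^*$ has no subscript there; the maximum norm is the only vector norm that paper defines.) It also assumes that either (i) all off-diagonal entries of $\Sigma$ are nonpositive, or (ii) all are nonnegative and the correlations $\sigma_{(ij)(ik)}$ of adjacent edges lie below a threshold of order $O(e^{-n^{1/2}})$. Its conclusions are consistency and the rate
\begin{equation}\label{eq:yan}
\|\widehat\alpha-\alpha^*\|_\infty=O_p(n^{-1/2}e^{3Q_n^2}).
\end{equation}
Each of (i) and (ii) implies that, for some constant $K\ge0$,
\begin{equation}\label{eq:K}
\sigma_{(ij)(ik)}\le K/n\qquad\text{for all distinct } i,j,k.
\end{equation}
This one-sided condition is all that we use.

\begin{theorem}\label{thm}
Under \eqref{eq:Q} and \eqref{eq:K}, the equations \eqref{eq:moment} have a unique solution with probability tending to one, and
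\begin{align}
\|\widehat\alpha-\alpha^*\|_\infty&=O_p\big(n^{-1/2}e^{2Q_n^2}\sqrt{\log n}\big)=o_p(1),\label{eq:rate1}\\
\|\widehat\alpha-\alpha^*\|_\infty&=O_p\big(n^{-1/2}e^{3Q_n^2}+n^{-1/2}e^{Q_n^2}\sqrt{\log n}\big).\label{eq:rate2}
\end{align}
In particular, \eqref{eq:yan} holds whenever $\log n=O(e^{4Q_n^2})$.
\end{theorem}

The second term in \eqref{eq:rate2} is absent from \eqref{eq:yan}. It cannot be dropped even for independent edges, which satisfy both (i) and (ii).

\begin{proposition}\label{prop}
Let $\Sigma=I$ and let $Q_n\ge0$ satisfy $e^{3Q_n^2}=o(n^{1/2})$. There are parameters with $\|\alpha^*\|_\infty\le Q_n$ such that, with probability tending to one,
\[
\|\widehat\alpha-\alpha^*\|_\infty\ge (20e^4)^{-1}\,n^{-1/2}e^{Q_n^2}\sqrt{\log n}.
\]
\end{proposition}

Consequently, \eqref{eq:yan} is valid for all models satisfying Yan's hypotheses if and only if $\log n=O(e^{4Q_n^2})$. For instance, it fails when $\alpha^*=0$, $\Sigma=I$ and $Q_n$ is bounded. Theorem \ref{thm} thus gives consistency in every case, the stated rate for every sequence $Q_n$ for which it is true, and the exact worst-case rate wherever the second term of \eqref{eq:rate2} dominates.

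The calculation in the appendix of \cite{Yan} does carry a logarithm. There $Q_n$ bounds all the sums $|\alpha_i^*+\alpha_j^*|$, $1\le i,j\le n$, and the estimate reached is $n^{-1/2}e^{3Q_n^2/2}\log n$. This version also follows from \eqref{eq:rate1}, applied with $Q_n/2$ in place of $Q_n$.

\section{Extensions}\label{sec:ext}

Let $\Sigma_i$ be the covariance matrix of $(u_{ij})_{j\ne i}$. Condition \eqref{eq:K} enters the proof only through inequality \eqref{eq:spec} below. Theorem \ref{thm} therefore holds, with the same proof, whenever the eigenvalues of all the $\Sigma_i$ are bounded by a constant. The signs of the correlations play no role, and neither do the correlations between disjoint edges.

One example is the first covariance model proposed by \cite{Yan}, in which the $(s,t)$ entry of $\Sigma$ is $\sigma_0^{|s-t|}$ when the edges are listed lexicographically. For fixed $0<|\sigma_0|<1$ it satisfies neither (i) nor (ii). Its absolute row sums are at most $(1+|\sigma_0|)/(1-|\sigma_0|)$, so \eqref{eq:rate1} and \eqref{eq:rate2} hold for it under \eqref{eq:Q}.

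\section{Discussion}\label{sec:disc}

Consistency in the probit network model comes down to an eigenvalue bound at each node and the monotonicity of the moment equations. The proof uses only a lower bound on the slope of $\Phi$, so there is no linearization error to control. We have not determined the exact worst-case rate when $e^{4Q_n^2}/\log n\to\infty$, where a gap remains between Theorem \ref{thm} and Proposition \ref{prop}. The limiting distribution of $\widehat\alpha$ and the estimation of $\Sigma$, both raised by \cite{Yan}, are not addressed here.

\section{Appendix}

\subsection{Preliminaries}

The following lemma is a special case of Theorem 1(i) of \cite{CDP}. The proof is a version of their semigroup argument.

\begin{lemma}\label{lem:holder}
Let $X=(X_j)$ be a centered normal vector with unit variances whose covariance matrix $C$ has all eigenvalues at most $\kappa$. If the functions $f_j$ are bounded and have finitely many discontinuities, then
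\[
\E\exp\sum_j f_j(X_j)\le\prod_j\big(\E e^{\kappa f_j(X_j)}\big)^{1/\kappa}.
\]
\end{lemma}

\begin{proof}
For $0\le t<1$ put $h_j(t,y)=\kappa^{-1}\log\E e^{\kappa f_j(y+\sqrt{1-t}\,Z)}$, where $Z$ is standard normal. This function is bounded and smooth, with bounded derivatives for $t$ away from $1$. The heat equation for $e^{\kappa h_j}$ reads $\partial_th_j+h_j''/2=-\kappa(h_j')^2/2$, where primes denote derivatives in $y$. Let $H_t=\exp\sum_jh_j(t,\sqrt t X_j)$. For $0<t<1$, the Gaussian integration by parts formula $\E[X_jG(X)]=\sum_kC_{jk}\E[\partial_kG(X)]$ gives
\[
\frac{d}{dt}\E H_t
=\E\Big[H_t\sum_j\Big(\partial_th_j+\frac{X_jh_j'}{2\sqrt t}\Big)\Big]
=\frac12\,\E\Big[H_t\Big(\sum_{j,k}C_{jk}h_j'h_k'-\kappa\sum_j(h_j')^2\Big)\Big]\le0 .
\]
By bounded convergence, $\E H_t$ tends to the left side of the claimed inequality as $t\uparrow1$ and to the right side as $t\downarrow0$.
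\end{proof}

\subsection{Proofs for Theorem \ref{thm}}

Write
\[
\xi_i=d_i-\E d_i,\qquad w_{ij}=e^{-\theta_{ij}^2/2},\qquad W_i=\sum_{j\ne i}w_{ij},\qquad m=e^{-2Q_n^2}.
\]
By \eqref{eq:Q}, we have $m\le w_{ij}\le1$ and $1/m=o(n^{1/3})$. Put $\eta_i=|\xi_i|/\sqrt{W_i}$ and $\eta=\max_i\eta_i$.

\begin{lemma}\label{lem:degree}
Under \eqref{eq:Q} and \eqref{eq:K}, $\|\xi\|_2=O_p(n)$ and $\eta=O_p(\sqrt{\log n})$.
\end{lemma}

\begin{proof}
Let $\kappa=2+2K$. Given a vector $y=(y_j)_{j\ne i}$, put $z_j=|y_j|$. Adding $z^\top\Sigma_iz\ge0$ to $y^\top\Sigma_iy$ and using \eqref{eq:K}, we get
\begin{equation}\label{eq:spec}
y^\top\Sigma_iy\le2\|y\|_2^2+\sum_{j\ne k}\sigma_{(ij)(ik)}\big(y_jy_k+|y_jy_k|\big)
\le2\|y\|_2^2+\frac{2K}{n}\Big(\sum_j|y_j|\Big)^2\le\kappa\|y\|_2^2 .
\end{equation}
So Lemma \ref{lem:holder} applies to $(u_{ij})_{j\ne i}$. Since $\mathrm{Var}(a_{ij})\le\Phi(-|\theta_{ij}|)\le w_{ij}$ and $e^t\le1+t+t^2$ for $|t|\le1$, it gives
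\[
\E e^{\lambda\xi_i}\le\prod_{j\ne i}(1+\kappa^2\lambda^2w_{ij})^{1/\kappa}\le e^{\kappa\lambda^2W_i},\qquad|\lambda|\le1/\kappa .
\]
For large $n$ we have $W_i\ge(n-1)m\ge\kappa^2\log n$, and the choices $\lambda=\pm s/\sqrt{W_i}$ yield
\[
\E e^{s\eta_i}\le2e^{\kappa s^2},\qquad 0\le s\le\sqrt{\log n}.
\]
Taking $s=1$ gives $\E\xi_i^2\le n\E\eta_i^2\le n\E e^{\eta_i}\le2e^\kappa n$, which proves the first claim. Taking $s=\sqrt{\log n}$, Markov's inequality and a union bound give $\P(\eta>(\kappa+2)\sqrt{\log n})\le2/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $x$ minimize $L(\alpha^*+x)$ over the cube $\|x\|_\infty\le R$, where $R=1/(1+Q_n)$, and put $\delta=\|x\|_\infty$. We have
\begin{equation}\label{eq:grad}
\partial_iL(\alpha^*+x)=\sum_{j\ne i}v_{ij}(x_i+x_j)-\xi_i,\qquad
v_{ij}=\int_0^1\phi\big(\theta_{ij}+t(x_i+x_j)\big)\,dt .
\end{equation}
Here $e^{-5}w_{ij}\le v_{ij}\le e^4w_{ij}$, because $\phi(\theta_{ij}+h)=(2\pi)^{-1/2}w_{ij}e^{-\theta_{ij}h-h^2/2}$ and $|\theta_{ij}h|+h^2/2\le4Q_nR+2R^2\le4$ for $|h|\le2R$. Moving $x_i$ toward zero keeps $x$ in the cube, so $x_i\,\partial_iL(\alpha^*+x)\le0$. That is,
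\begin{equation}\label{eq:key}
\sum_{j\ne i}v_{ij}\,x_i(x_i+x_j)\le x_i\xi_i,\qquad i=1,\ldots,n.
\end{equation}

First, sum \eqref{eq:key} over $i$. By \eqref{eq:square},
\[
e^{-5}m(n-2)\|x\|_2^2\le\sum_{i<j}v_{ij}(x_i+x_j)^2\le\|x\|_2\|\xi\|_2 ,
\]
so $\|x\|_2=O_p(1/m)$ by Lemma \ref{lem:degree}.

Second, use \eqref{eq:key} at a node $i$ with $|x_i|=\delta$. There $x_i(x_i+x_j)\ge\delta(\delta-|x_j|)\ge0$ for every $j$, so
\[
\sum_{j\ne i}w_{ij}(\delta-|x_j|)\le e^5|\xi_i|\le e^5\eta\sqrt{W_i}.
\]
The terms on the left are nonnegative, so we may replace each $w_{ij}$ there by $m$. With $W_i\le n-1$ and $\sum_{j\ne i}|x_j|\le\sqrt{n-1}\,\|x\|_2$, this gives
\begin{equation}\label{eq:d1}
\delta\le\frac{e^5\eta/m+\|x\|_2}{\sqrt{n-1}}=O_p\big(n^{-1/2}e^{2Q_n^2}\sqrt{\log n}\big).
\end{equation}
If instead we keep the weights, then $\sum_{j\ne i}w_{ij}|x_j|\le\sqrt{W_i}\,\|x\|_2$ by the Cauchy--Schwarz inequality and $w_{ij}\le1$. With $W_i\ge(n-1)m$, this gives
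\begin{equation}\label{eq:d2}
\delta\le\frac{\|x\|_2+e^5\eta}{\sqrt{(n-1)m}}=O_p\big(n^{-1/2}e^{3Q_n^2}+n^{-1/2}e^{Q_n^2}\sqrt{\log n}\big).
\end{equation}

By \eqref{eq:Q} and \eqref{eq:d1}, $\delta/R=O_p(n^{-1/6}\log n)=o_p(1)$. Hence, with probability tending to one, $x$ is interior to the cube and $\nabla L(\alpha^*+x)=0$. On this event $\widehat\alpha=\alpha^*+x$ is the unique solution of \eqref{eq:moment}, and \eqref{eq:d1} and \eqref{eq:d2} are the asserted bounds.
\end{proof}

\subsection{Proof for Proposition \ref{prop}}

This subsection is not needed for Theorem \ref{thm}. We keep the notation above and use the familiar device of counting edges across a cut to obtain independent variables.

\begin{proof}
Let $k=\lfloor nm/2\rfloor$, and set $\alpha_i^*=-Q_n$ for $i\le k$ and $\alpha_i^*=Q_n$ for $i>k$. For large $n$ we have $k\ge n^{2/3}$, and $W_i\le k+nm\le5k$ for every $i>k$.

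The variables $Y_i=\sum_{j\le k}(a_{ij}-1/2)$, $i>k$, are independent centered $\mathrm{Bin}(k,1/2)$ variables. Put $\tau=\frac12\sqrt{k\log n}$ and $q=\P(Y_i>\tau)$. The de Moivre--Laplace tail estimate [\cite{Feller}, Section VII.6] states that $\P(Y_i>z\sqrt k/2)\sim1-\Phi(z)$ if $z\to\infty$ and $z=o(k^{1/6})$. Hence $q\sim(2\pi n\log n)^{-1/2}$.

Condition on the edges among the nodes $k+1,\ldots,n$. This fixes every difference $\xi_i-Y_i$, $i>k$, and leaves the joint law of the $Y_i$ unchanged. By symmetry, $\P(|Y_i+y|>\tau)\ge q$ for every real $y$. Therefore
\[
\P\Big(\max_{i>k}|\xi_i|\le\tau\Big)\le(1-q)^{n/2}\to0 .
\]
By the proof of Theorem \ref{thm}, with probability tending to one $x=\widehat\alpha-\alpha^*$ and the gradient in \eqref{eq:grad} vanishes. In that case $|\xi_i|\le2e^4W_i\delta\le10e^4k\delta$ for all $i>k$. So, with probability tending to one,
\[
\|\widehat\alpha-\alpha^*\|_\infty\ge\frac{\tau}{10e^4k}=\frac1{20e^4}\sqrt{\frac{\log n}{k}}\ge\frac{e^{Q_n^2}}{20e^4}\sqrt{\frac{\log n}{n}}.\qedhere
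\]
\end{proof}

\end{document}
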